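\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{assumption}{H\!\!}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Df}{\mathrm{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Gradient Prediction Cannot Beat Reweighted SGD:\\ The Minimax Rate of Nonconvex Optimization for Every Data Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimistic methods try to gain sample efficiency by predicting the next mini-batch gradient from earlier ones. We determine how much any method can gain from the sequential structure of its mini-batches. The objective is smooth and nonconvex, the gradient oracle has bounded variance, and the schedule of mini-batch indices has an \emph{arbitrary} joint law. For every such law we identify the dimension-free minimax rate up to a polylogarithmic factor. It is governed by the number of consecutive \emph{unpredictable} weighted batches that can be extracted from the schedule. It is attained by SGD on those batches, with weights drawn before any gradient is seen. So in this model, prediction, momentum and adaptive step sizes cannot improve the rate for any data order. As an application, beating a fixed cyclic order at accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ random bits in the schedule, and that many bits suffice to match independent sampling.
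\end{abstract}

\section{Introduction}

The mini-batches of a training run are seldom independent. They may be cycled, shuffled, read through a buffer, collected by a random walk, or chosen by a seeded generator. It is natural to hope that an optimizer can exploit the relations between consecutive gradients. Wang, Li, Karimi and Li~\cite{wang} built \textsc{OPT-AMSGrad} on this idea. They add an optimistic step~\cite{rs} to \textsc{AMSGrad}~\cite{reddi} and predict the next gradient by extrapolation~\cite{scieur}. Their nonconvex bound has the same dependence on the number of iterations as that of SGD, and they leave the choice of the best predictor open.

Behind that choice lies a basic question. \emph{Given a stream of mini-batches with some sequential structure, what is the best rate that any method can achieve, and which method achieves it?} For independent sampling with bounded variance, the answer is SGD~\cite{gl,arj}. Bounds are also known for shuffling~\cite{mkr,cha} and for Markov chains~\cite{dl,even,bez}. For a general order we know only of upper bounds for particular methods~\cite{lu,kol}. This paper answers the question for every order.

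\vspace{0.1in}
Our \textbf{contributions} are these.
\begin{itemize}
\item We attach to each data order a \emph{capacity} $J_k$. It counts the consecutive weighted batches that estimate a mean as well as about $k$ fresh samples would, even against an adversary who has seen all earlier batches. Up to a polylogarithmic factor, the best squared gradient norm achievable with constant probability is
\[
\inf_{k>0}\Big\{\frac{L\Delta}{1+J_k}+\frac{\sigma^2}{k}\Big\}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). Here $L$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the variance. The lower bound holds for each order separately, against all randomized algorithms.
\item For every order, SGD with suitable weights attains the minimax value of $\EE\|\nabla f\|^2$ up to a polylogarithmic factor (Theorem~\ref{thm:universal}). The weights do not depend on the gradients.
\item We determine, up to logarithms, how much entropy a schedule needs in order to be useful (Corollary~\ref{cor:entropy}). A schedule that is easy to predict is no better than a fixed cycle.
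\end{itemize}

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. Norms are Euclidean, or operator norms for derivatives. For scalars or vectors $d=(d_1,\dots,d_n)$, let $\bar d=\frac1n\sum_i d_i$ and $\Var(d)=\frac1n\sum_i\|d_i-\bar d\|^2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Preliminaries}

\textbf{Instances.} There are $n$ mini-batches. An instance consists of a dimension, a differentiable function $f$, and vector fields $g(\cdot,i)$ for $i\in[n]$. For given $L,\Delta,\sigma>0$ we make the two standard assumptions~\cite{gl,arj}.

\begin{assumption}\label{ass:smooth}
The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{ass:var}
For every $x$, $\frac1n\sum_i g(x,i)=\nabla f(x)$ and $\frac1n\sum_i\|g(x,i)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}

\textbf{Data orders and algorithms.} A data order is a random sequence $\xi=(i_1,\dots,i_T)\in[n]^T$ with any law $P$. The instance is fixed before $\xi$ is drawn. An algorithm is told $L,\Delta,\sigma,P$, the dimension, and the whole schedule $\xi$. At time $t$ it chooses a point $x_t$ and receives $g(x_t,i_t)$ and $f(x_t)$. After time $T$ it outputs a point $\hat x$. Its choices are arbitrary measurable functions of what it has seen and of private randomness. This covers \textsc{OPT-AMSGrad} with any predictor computed from past observations. The minimax risk is
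\[
\Risk(P)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \EE\|\nabla f(\hat x)\|^2 ,
\]
where the supremum ranges over all finite dimensions. Logarithmic factors are expressed through
\[
\Lambda=2+\log\big(nT(1+\sigma^2/(L\Delta))\big).
\]

\textit{Remark:} Assumption H\ref{ass:var} does not require $g(\cdot,i)$ to be a gradient field, to be $L$-Lipschitz, or to be bounded, and our hard instances use this freedom. The results do not extend to sums of $L$-smooth losses, where variance reduction beats SGD already under independent sampling~\cite{spider}. They also do not cover predictors that have outside information about $f$.

\section{\textsc{Planned-SGD} Algorithm}

A weight vector $a\in\R^n$ describes a weighted batch. It estimates a mean $\bar d$ by $\sum_i a_id_i$. Negative weights are allowed.

\begin{Definition}\label{def:unp}
Let $k>0$. Random weight vectors $a_1,\dots,a_J$ are \emph{$k$-unpredictable} if, for every $j$, almost surely
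\begin{equation}\label{eq:unp}
\EE\big[(\ip{a_j}{d}-\bar d)^2\ \big|\ a_1,\dots,a_{j-1}\big]\le\frac14\Big(\bar d^{\,2}+\frac{\Var(d)}{k}\Big)\qquad\text{for all }d\in\R^n .
\end{equation}
\end{Definition}

In words, the earlier weights do not reveal a direction in which the next estimate will be wrong. Averages of $\lceil4k\rceil$ fresh uniform samples satisfy~\eqref{eq:unp}. So does the full batch $\mathbf 1/n$, for every $k$.

\begin{Definition}
Sets $B_1,\dots,B_J\subseteq[n]$ \emph{fit} $\xi$ if there are times $0=t_0<\dots<t_J\le T$ with $B_j\subseteq\{i_t:t_{j-1}<t\le t_j\}$. Weight vectors fit $\xi$ if their supports do. The \emph{capacity} $J_k=J_k(P)\in\{0,\dots,T\}$ is the largest $J$ such that some $k$-unpredictable sequence of length $J$ can be coupled with $\xi$ so as to fit with probability at least $2/3$.
\end{Definition}

The conditioning in~\eqref{eq:unp} is only on the earlier weights, and not on the past of $\xi$. Mini-batches that the optimizer ignores leave no trace in its iterate.

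A \emph{plan} is a rule for drawing a finite sequence of weight vectors given $\xi$. Algorithm~\ref{alg:psgd} executes a plan.

\begin{algorithm}[H]
\caption{\textsc{Planned-SGD}}\label{alg:psgd}
\begin{algorithmic}[1]
\STATE \textbf{Required}: $L$, the schedule $\xi$, and a plan.
\STATE Draw $a_1,\dots,a_J$ from the plan. If $J=0$ or they do not fit $\xi$, return $0$. Set $x^1=0$.
\FOR{$j=1$ to $J$}
\STATE Query $x^j$ at all times $t\in(t_{j-1},t_j]$.
\STATE $x^{j+1}=x^j-\frac1L\sum_i a_{j,i}\,g(x^j,i)$.
\ENDFOR
\STATE Return a uniformly random element of $(x^1,\dots,x^J)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

All proofs are in the Appendix. Define
\[
\Rate(P)=\inf_{k>0}\Big\{\frac{L\Delta}{1+J_k(P)}+\frac{\sigma^2}{k}\Big\}\ \ge\ \frac{L\Delta}{T+1}.
\]

\subsection{Upper Bound}

\begin{Theorem}\label{thm:upper}
Assume H\ref{ass:smooth}--H\ref{ass:var}. If the plan produces a $k$-unpredictable sequence of length $J$, then the output of Algorithm~\ref{alg:psgd} satisfies
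\[
\EE\big[\|\nabla f(\hat x)\|^2\,\mathbf 1\{\text{the weights fit}\}\big]\le6\Big(\frac{L\Delta}{1+J}+\frac{\sigma^2}{k}\Big).
\]
In particular, every order $P$ has a plan such that, on every instance, $\|\nabla f(\hat x)\|^2\le72\,\Rate(P)$ with probability at least $1/2$.
\end{Theorem}

\subsection{A Matching Lower Bound for Every Order}

The main result is the converse.

\begin{Theorem}\label{thm:lower}
For every order $P$ and every algorithm there is an instance satisfying H\ref{ass:smooth}--H\ref{ass:var} on which
\[
\|\nabla f(\hat x)\|^2\ge\Lambda^{-C}\,\Rate(P)\qquad\text{with probability at least }1/5 .
\]
\end{Theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} use different confidence levels. This difference disappears when we compare risks in expectation.

\begin{Theorem}\label{thm:universal}
For every order $P$ there is a plan, depending only on $P$ and $\sigma^2/(L\Delta)$, such that on every instance satisfying H\ref{ass:smooth}--H\ref{ass:var}, Algorithm~\ref{alg:psgd} has
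\[
\EE\|\nabla f(\hat x)\|^2\le\Lambda^{C}\,\Risk(P).
\]
\end{Theorem}

The proof of Theorem~\ref{thm:lower} has three parts.

\textsf{(I)} Minimax duality turns small capacity into a tree of mean estimation problems. Each problem depends on the sets of mini-batches used to solve the earlier ones. With constant probability, no full path through the tree can be solved within the schedule.

\textsf{(II)} A fixed function must then find out which mini-batches the algorithm has used. We give each mini-batch faint watermarks, which the algorithm cannot avoid copying into its iterate. The gradient of a watermark detector leaks the watermarks, so each mini-batch carries $T$ of them, and a query exposes at most one.

\textsf{(III)} Reading faint marks directly would need polynomially large curvature. We instead make the iterate commit to its position at successively finer scales, at polylogarithmic cost. A clock variable runs backwards when this commitment is broken, which prevents spurious stationary points.

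\subsection{Checking the Capacity of Predictable Orders}

Let $\Ent$ be the Shannon entropy of $\xi$ in nats. This is the least cumulative logarithmic loss with which each index can be predicted from the earlier ones.

\begin{Lemma}\label{lem:cap}
For every order and every $k>0$,
\[
J_k\le16+\frac{16\,T}{\min\{k,n\}}\qquad\text{and}\qquad J_k\le16+8\Ent+\frac{32\,T}{n\min\{k,1\}} .
\]
\end{Lemma}

The first bound gives $\Rate(P)\ge c\min\{L\Delta,\ nL\Delta/T,\ \sigma\sqrt{L\Delta/T}\}$. For large $n$, Theorem~\ref{thm:lower} thus recovers the familiar $\varepsilon^{-4}$ barrier up to logarithms. The second bound measures the cost of predictability.

\begin{Corollary}\label{cor:entropy}
Let $\Rate_{\rm cyc}=L\Delta/T+\min\{nL\Delta/T,\ \sigma\sqrt{nL\Delta/T}\}$.
\begin{enumerate}[label=(\roman*)]
\item A fixed cyclic order has risk at most $C\,\Rate_{\rm cyc}$.
\item Every order has $\Risk(P)\ge\Lambda^{-C}\min\{\Rate_{\rm cyc},\ L\Delta/(1+\Ent)\}$.
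\item If $\varepsilon^2\le\min\{\sigma^2,L\Delta\}$, some order with $T\le C\sigma^2L\Delta/\varepsilon^4$ and $\Ent\le CL\Delta\,\varepsilon^{-2}\log n\,\log(2\sigma/\varepsilon)$ has risk at most $\varepsilon^2$.
\end{enumerate}
\end{Corollary}

So $L\Delta/\varepsilon^2$ random bits is the threshold, up to logarithms. Below it, no schedule improves on a cycle. Above it, a schedule can match the guarantee of independent sampling. Part (ii) applies, for example, to every schedule generated from a short seed, however the generator is designed.

\section{Comparison to related methods}

\textbf{Comparison to \textsc{OPT-AMSGrad}~\cite{wang}.} The nonconvex analysis in~\cite{wang} assumes that each prediction makes an acute angle with the next gradient. We assume nothing about the predictions and ask what can be learned from the stream itself. Under H\ref{ass:smooth}--H\ref{ass:var}, Theorem~\ref{thm:universal} shows that the best predictor gains at most a polylogarithmic factor in worst-case risk over reweighting.

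\vspace{0.05in}
\textbf{Comparison to lower bounds.} Arjevani et al.~\cite{arj} prove the $\varepsilon^{-4}$ bound for independent samples and extend it to oracles in which the algorithm picks the sample. That work is the closest to ours, and for those oracles it is sharper by logarithmic factors. Peng, Tang and Jia~\cite{peng} settle individually smooth finite sums with free choice of indices. Lower bounds for Markov sampling are given in terms of hitting or mixing times~\cite{even,bez}, and those of~\cite{cha} concern shuffled SGD on convex problems. To our knowledge, no earlier result matches upper and lower bounds for an arbitrary given order.

\vspace{0.05in}
\textbf{Comparison to analyses of data orders.} The works~\cite{lu,kol} analyze SGD under general orders, and~\cite{mkr,med} analyze shuffling with and without variance reduction. They assume smooth component losses, so their rates are not comparable with ours. The statement of Theorem~\ref{thm:universal} is closer in spirit to the universality of mirror descent~\cite{sst}, with the data order in place of the geometry.

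\vspace{0.05in}
\textbf{Borrowed techniques.} Chains of hidden directions, random rotations and the squashing of large queries come from~\cite{ws,cdhs}. The gate that activates one link at a time is adapted from~\cite{arj}. Tracing the samples behind an estimate is the idea of fingerprinting attacks in adaptive data analysis~\cite{hu,su}. Objectives that decode samples from the iterate appear in generalization lower bounds for specific gradient methods~\cite{ssk}. Our estimation problems are kernel quadrature problems~\cite{bach}. We also use random Fourier features~\cite{rr} and pairwise independent sampling~\cite{cg}.

\section{Conclusion}

For smooth nonconvex optimization with bounded variance, the value of a stream of mini-batches is determined by the unpredictable batches it contains, and SGD on those batches is nearly optimal. The result is information-theoretic. The best plan reads the schedule in advance and may be expensive to compute. The hard instances have very large dimension, and we have not optimized the power of $\Lambda$. It remains open to prove the lower bound in polynomial dimension, and to find the corresponding characterization for sums of smooth losses.

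\begin{thebibliography}{99}\small
\bibitem{arj} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{bach} F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{JMLR}, 2017.
\bibitem{bez} A.~Beznosikov, S.~Samsonov, M.~Sheshukova, A.~Gasnikov, A.~Naumov, E.~Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. \emph{NeurIPS}, 2023.
\bibitem{cdhs} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{cha} J.~Cha, J.~Lee, C.~Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. \emph{ICML}, 2023.
\bibitem{cg} B.~Chor, O.~Goldreich. On the power of two-point based sampling. \emph{J. Complexity}, 1989.
\bibitem{dl} R.~Dorfman, K.~Levy. Adapting to mixing time in stochastic optimization with Markovian data. \emph{ICML}, 2022.
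\bibitem{even} M.~Even. Stochastic gradient descent under Markovian sampling schemes. \emph{ICML}, 2023.
\bibitem{spider} C.~Fang, C.~J.~Li, Z.~Lin, T.~Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{gl} S.~Ghadimi, G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 2013.
\bibitem{hu} M.~Hardt, J.~Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
\bibitem{kol} A.~Koloskova, N.~Doikov, S.~Stich, M.~Jaggi. On convergence of incremental gradient for non-convex smooth functions. \emph{ICML}, 2024.
\bibitem{lu} Y.~Lu, S.~Y.~Meng, C.~De~Sa. A general analysis of example-selection for stochastic gradient descent. \emph{ICLR}, 2022.
\bibitem{med} D.~Medyakov, G.~Molodtsov, S.~Chezhegov, A.~Rebrikov, A.~Beznosikov. Variance reduction methods do not need to compute full gradients: improved efficiency through shuffling. arXiv:2502.14648.
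\bibitem{mkr} K.~Mishchenko, A.~Khaled, P.~Richt\'arik. Random reshuffling: simple analysis with vast improvements. \emph{NeurIPS}, 2020.
\bibitem{peng} Y.~Peng, Z.~Tang, W.~Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
\bibitem{rr} A.~Rahimi, B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem{rs} A.~Rakhlin, K.~Sridharan. Optimization, learning, and games with predictable sequences. \emph{NeurIPS}, 2013.
\bibitem{reddi} S.~Reddi, S.~Kale, S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem{ssk} M.~Schliserman, U.~Sherman, T.~Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058.
\bibitem{scieur} D.~Scieur, A.~d'Aspremont, F.~Bach. Regularized nonlinear acceleration. \emph{Math. Program.}, 2020.
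\bibitem{sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem{sst} N.~Srebro, K.~Sridharan, A.~Tewari. On the universality of online mirror descent. \emph{NeurIPS}, 2011.
\bibitem{su} T.~Steinke, J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\bibitem{wang} J.-K.~Wang, X.~Li, B.~Karimi, P.~Li. An optimistic acceleration of AMSGrad for nonconvex optimization. arXiv:1903.01435.
\bibitem{ws} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

If $J=0$, use $\|\nabla f(0)\|^2\le2L\Delta$. Otherwise define the recursion of Algorithm~\ref{alg:psgd} whether or not the weights fit, and put $\hat g_j=\sum_ia_{j,i}g(x^j,i)$. Smoothness gives
\[
f(x^{j+1})\le f(x^j)-\frac{\|\nabla f(x^j)\|^2}{2L}+\frac{\|\hat g_j-\nabla f(x^j)\|^2}{2L}.
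\]
The point $x^j$ is a function of $a_1,\dots,a_{j-1}$. Applying~\eqref{eq:unp} to each coordinate of $g(x^j,\cdot)$ gives
\[
\EE\|\hat g_j-\nabla f(x^j)\|^2\le\tfrac14\big(\EE\|\nabla f(x^j)\|^2+\sigma^2/k\big).
\]
Summing over $j$, we get $\frac1J\sum_j\EE\|\nabla f(x^j)\|^2\le\frac{8L\Delta}{3J}+\frac{\sigma^2}{3k}$, which implies the first claim.

For the second, choose $k$ with $L\Delta/(1+J_k)+\sigma^2/k\le2\Rate(P)$ and use the coupling that defines $J_k$. By Markov's inequality, the success probability is at least $2/3-1/6$. \qed

\section{Proofs of Auxiliary Lemmas}

Fix a $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,\frac12]$, $\theta=1$ on $[1,\infty)$, and $\theta'>0$ in between. Put $\chi(r)=1-\theta(r/2)$, so that $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. We often use the standard fact that
\begin{equation}\label{eq:self}
\varphi\ge0\ \text{ and }\ \|\nabla^2\varphi\|\le A\ \text{ everywhere}\quad\Longrightarrow\quad\|\nabla\varphi\|^2\le2A\varphi .
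\end{equation}

\subsection{A tree of tests}

A \emph{test} is a family $d=(d_1,\dots,d_n)$ of vectors in $\R^n$ with $\|\bar d\|^2+\Var(d)/k\le1$. A set $B\subseteq[n]$ \emph{passes} $d$ if $\dist(\bar d,\operatorname{span}\{d_i:i\in B\})\le1/10$. A \emph{node} $v$ is a finite sequence of subsets of $[n]$. Its length is $|v|$, and its children are the sequences $vB$ obtained by appending a set $B$.

\begin{Lemma}\label{lem:dual}
Let $N=2(J_k+1)$. There are tests $d_v$, $|v|<N$, with the following property. With probability more than $1/4$, there is no sequence $(B_1,\dots,B_N)$ that fits $\xi$ and in which every $B_j$ passes $d_{(B_1,\dots,B_{j-1})}$.
\end{Lemma}

\begin{proof}
We use Sion's theorem~\cite{sion}: a maximum over a compact convex set and an infimum over a convex set can be exchanged if the payoff is concave and upper semicontinuous in the first variable, and convex and lower semicontinuous in the second.

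The Gram matrices $M$ of tests form a compact convex set $\mathcal M$. Put
\[
e(B,M)=\min_{\operatorname{supp}a\subseteq B}(a-\mathbf 1/n)^\top M(a-\mathbf 1/n)\in[0,1].
\]
This is concave and upper semicontinuous in $M$. The set $B$ passes exactly when $e(B,M)\le1/100$.

Consider the measures of total mass $3/4$ on pairs $(\xi,(B_1,\dots,B_N))$ in which the sets fit $\xi$, with $\xi$-marginal at most $P$. They form a polytope. Suppose the lemma fails. Then for every family $(M_v)$, one of these measures, normalized to a probability $Q$, satisfies
\begin{equation}\label{eq:game}
\EE_Q\sum_{j=1}^N e\big(B_j,M_{(B_1,\dots,B_{j-1})}\big)\le N/100 .
\end{equation}
By Sion's theorem, a single $Q$ satisfies~\eqref{eq:game} for all families $(M_v)$.

For a prefix $v$ of positive $Q$-probability, let $\epsilon_v=\max_{M\in\mathcal M}\EE_Q[e(B_{|v|+1},M)\mid v]$. Call $v$ \emph{good} if $\epsilon_v<1/4$. Take each $M_v$ in~\eqref{eq:game} to be a maximizer. Then the expected number of proper prefixes that are not good is at most $N/25$. So with $Q$-probability at least $0.92$, at least $N/2$ are good.

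At a good $v$, Sion's theorem also gives vectors $a_v(B)$, supported on $B$, with
\[
\EE_Q\big[(a_v(B_{|v|+1})-\mathbf 1/n)^\top M(a_v(B_{|v|+1})-\mathbf 1/n)\ \big|\ v\big]\le\tfrac14\qquad\text{for all }M\in\mathcal M .
\]
For $M$ of rank one, this is~\eqref{eq:unp} conditionally on $v$. List the vectors $a_v(B_{|v|+1})$ at the first $N/2$ good prefixes, and pad with $\mathbf 1/n$ if there are fewer. Whether $v$ is the $j$th good prefix is determined by $v$, and so are the earlier vectors in the list. The list is therefore $k$-unpredictable.

On the remaining mass $1/4$ of $P$, draw the sets independently from their law under $Q$. This couples the list with $\xi$ without changing its law. The list fits with probability at least $0.75\cdot0.92>2/3$. Hence $J_k\ge N/2$, a contradiction.
\end{proof}

\subsection{Committing to a point at high resolution}

Let $D\ge1$ and $S\ge2$ be integers. No constant below depends on $D$.

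\begin{Lemma}\label{lem:zoom}
There are a Euclidean space $\mathcal X\supseteq\R^D$, an open set $\mathcal T$ of points $w=(s,X)\in\R\times\mathcal X$, a function $\kappa(s)\ge1$ with $\kappa(s)\ge2^S$ for $s\ge S+1$, and a smooth map $y:\mathcal T\to\R^D$ with
\[
\|\Df y\|,\ \|\Df^2y\|\le C/\kappa(s),
\]
such that the following holds. For each $\mu\in\R^D$ with $\|\mu\|\le2$ there is a $C^2$ function $\omega:\R\times\mathcal X\to[0,1]$ with these properties.
\begin{enumerate}[label=(\alph*)]
\item Its first two derivatives are bounded by $C$. The closure of $\{\omega<1\}$ lies in $\mathcal T$, and on it $\|y-\mu\|\le1/20$ and $\|X\|\le3+\sqrt S$.
\item Everywhere $|\partial_s\omega|\le C\|\nabla_X\omega\|$. If $0.1\le\omega\le0.9$, then $\|\nabla_X\omega\|\ge c$.
\item For $s\le1$ we have $\ip{\nabla_X\omega}{X-\mu}\ge0$. For such $s$, $\omega=0$ if $\|X-\mu\|\le c$, and $\omega=1$ if $\|X-\mu\|\ge1$.
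\item On $\mathcal T$, $\omega$ depends on $\mu$ only through $\|\mu\|$ and $\ip{y(w)}{\mu}$. Its partial derivative in the latter scalar is at most $C\kappa(s)$ in absolute value.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Features.} Let $\Phi(y)=m^{-1/2}(\cos\ip{\gamma_l}{y},\sin\ip{\gamma_l}{y})_{l\le m}$, where the $\gamma_l\in\R^D$ are independent standard Gaussian vectors. As $m\to\infty$, the empirical moments of $\ip{\gamma_l}{e}$ of order at most six converge uniformly over unit vectors $e$. Also $\|\Phi(y)-\Phi(y')\|^2$ converges to $2-2\exp(-\|y-y'\|^2/2)$, uniformly for $\|y-y'\|\le2^S$. At distances below one, use $2-2\cos r\ge r^2-r^4/12$. We can therefore fix $\Phi$ so that $\|\Phi\|=1$, its first three derivatives are bounded by $C$, and
\[
\|\Phi(y)-\Phi(y')\|\ge c\min\{1,\|y-y'\|\}\qquad\text{whenever }\|y-y'\|\le2^S .
\]
Define
\[
E(s,y)=\big(y,\ \theta(s-1)\Phi(2y),\ \dots,\ \theta(s-S)\Phi(2^Sy)\big)\in\mathcal X,\qquad\kappa(s)=1+\sum_{l=1}^S2^l\theta(s-l).
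\]
At most one layer is partly switched on at a time. The deepest layer that is fully on has frequency at least $\kappa/4$, where $y$ itself counts as frequency one. Hence $|\kappa'|,|\kappa''|\le C\kappa$, and
\begin{equation}\label{eq:E}
\|\partial_s^{\,j}\Df_y^lE\|\le C\kappa^l\quad(1\le j+l\le3),\qquad\|E(s,y)-E(s,y')\|\ge c\min\{1,\kappa\|y-y'\|\}.
\end{equation}

\emph{Decoding.} Let $\rho(w)=\min_y\|X-E(s,y)\|^2$ and $\mathcal T=\{\rho<\delta^2\}$, for a small absolute constant $\delta$. By~\eqref{eq:E}, any two minimizers for $w\in\mathcal T$ are within $C\delta/\kappa$ of each other. On the segment between them, the Hessian
\[
A=\Df_yE^\top\Df_yE-\ip{X-E}{\Df_y^2E}
\]
of $\frac12\|X-E\|^2$ satisfies $c\kappa^2I\preceq A\preceq C\kappa^2I$. So the minimizer $y(w)$ is unique.

Apply the implicit function theorem to $\Df_yE^\top(E-X)=0$ at a point $(s_0,X)$, in the variable $\kappa(s_0)y$. In this variable the equation has first and second derivatives bounded by $C$, and its Jacobian has inverse bounded by $C$. This gives the bounds on $\Df y$ and $\Df^2y$. It also shows that the first two derivatives of $\rho$ are bounded by $C$ on $\mathcal T$. Moreover,
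\[
\nabla_X\rho=2(X-E),\qquad(\Df_Xy)^\top e=\Df_yE\,A^{-1}e .
\]
These two vectors are orthogonal, and the second has norm at least $c\|e\|/\kappa$.

\emph{The function $\omega$.} On $\mathcal T$ put
\[
r=\kappa(s)\big(\|y(w)-\mu\|-\tfrac1{40}\big),\qquad\Omega=\rho+r_+^3,\qquad\omega=\theta(4\Omega/\delta^2),
\]
and put $\omega=1$ elsewhere. This function is $C^2$, since it equals one wherever $\rho\ge\delta^2/4$. Where $0\le r\le1$, the first two derivatives of $r$ are bounded by $C$. If $\omega<1$ and $\delta$ is small, then $r\le1/40$. This proves (a).

Where $0<\omega<1$ we have $\delta^2/8<\Omega<\delta^2/4$. There $|\partial_s\Omega|\le C$, and by orthogonality $\|\nabla_X\Omega\|^2\ge4\rho+cr_+^4\ge c$. This proves (b).

For $s\le1$, $y(w)$ is the projection $X_0$ of $X$ onto $\R^D$, and $\Omega=\|X-X_0\|^2+(\|X_0-\mu\|-\frac1{40})_+^3$. This is nondecreasing along rays from $\mu$, and (c) follows. For (d), expand $\|y-\mu\|^2$ and note that $\|y-\mu\|\ge1/40$ wherever $r\ge0$.
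\end{proof}

\subsection{The function at one node}

For $0<\eta\le2^{-n}$ let $q(r)=r^2\theta(r/\eta)$. This function is nondecreasing, vanishes for $r\le\eta/2$, and equals $r^2$ for $r\ge\eta$. It satisfies $|q'(r)|\le C|r|$ and $|q''|\le C$.

Let $o=(o_B)_{B\subseteq[n]}$ be a vector of variables. Let $p(y)=(p_B(y))_{B\subseteq[n]}$ be a smooth map whose values are unit vectors with nonnegative entries, with $\|\Df p\|,\|\Df^2p\|\le2^S$. With $\omega$ from Lemma~\ref{lem:zoom}, define
\begin{align*}
\phi(s)&=2(s+2)^2\,\theta(s+2)\,\big(1-\theta(s-S-2)\big),\qquad Z(w)=(1-\omega(w))\,\phi(s),\\
K_0(w)&=-2\beta\,\chi(\|X\|/R_0)\ip{X_0}{\mu}-Z(w),\\
K_1(w,o)&=-Z(w)\,\theta(s-S-1)\,\chi\Big(\sum_Bq(|o_B|)\Big)\ip{o}{p(y(w))},\\
K&=K_0+K_1,\qquad G(w,o)=s^2+\beta\|X\|^2+K(w,o).
\end{align*}
Here $R_0$ is a large absolute constant, $\beta=c_0/\sqrt S$ for a small absolute constant $c_0$, and $K_1=0$ outside $\mathcal T$. The variable $s$ is the clock. For $1<s\le S+2$, it is pushed forwards where $\omega=0$ and backwards where $\omega=1$.

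\begin{Lemma}\label{lem:gadget}
Each of $K_0,K_1$ is $C^2$ and is supported in a ball of radius $CS$ in its own variables. Their values and first two derivatives are bounded by $S^C$. There is $\zeta\in[S^{-C},1]$, independent of $\eta$, such that whenever $\|o\|\le\zeta$,
\[
\text{either }\ \|\nabla_wG\|\ge\zeta,\quad\text{or }\ \nabla_oG\le0\text{ entrywise and }\|\nabla_oG\|\ge\zeta .
\]
\end{Lemma}

\begin{proof}
For $s\ge S+1$, the first two derivatives of $p\circ y$ are bounded by $C$, because $\kappa\ge2^S$. The cutoff in $o$ is supported in $\|o\|^2\le3$ and has bounded derivatives by~\eqref{eq:self}. With Lemma~\ref{lem:zoom}(a), this gives the first two claims. It also gives $\|\nabla_wK_1\|\le S^C\|o\|$.

Put $G_0=G-K_1$. For $\|o\|\le1$ and $s\ge S+2$ we have $\nabla_oG=-Zp$. So it suffices to show that at every $w$, either $\|\nabla G_0\|\ge S^{-C}$, or $s\ge S+2$ and $Z\ge S^{-C}$.

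\emph{Case $s\le1$.} If $\|X\|\ge R_0$, then $\omega=1$ and $\|\nabla_XG_0\|\ge\beta(2\|X\|-C)\ge\beta$. Otherwise $\nabla_XG_0=2\beta(X-\mu)+\phi\nabla_X\omega$, whose norm is at least $2\beta\|X-\mu\|$ by Lemma~\ref{lem:zoom}(c). This settles $\|X-\mu\|\ge c$. If $\|X-\mu\|<c$, then $\omega=0$ and $\partial_sG_0=2s-\phi'(s)\le-2$.

\emph{Case $1<s\le S+2$.} Here $\phi\ge1$ and
\[
\partial_sG_0=2s-(1-\omega)(4s+8)+\phi\,\partial_s\omega .
\]
Suppose $\|\nabla_XG_0\|\le\beta$. Since $\|X\|\le3+\sqrt S$ wherever $\nabla\omega\ne0$, we get $\phi\|\nabla_X\omega\|\le C\beta\sqrt S=Cc_0$. For small $c_0$, Lemma~\ref{lem:zoom}(b) gives $\omega\notin[0.1,0.9]$ and $\phi|\partial_s\omega|\le0.3$. Then $\partial_sG_0\le-1$ if $\omega<0.1$, and $\partial_sG_0\ge1/2$ if $\omega>0.9$.

\emph{Case $s>S+2$.} If $|\partial_sZ|\le1$, then $\partial_sG_0\ge1$. Otherwise $Z\ge S^{-C}$ by~\eqref{eq:self}.
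\end{proof}

\subsection{Measuring a random isometry}

\begin{Lemma}\label{lem:haar}
Let $U$ be a uniformly random linear isometry from a Euclidean space $\mathcal V$ into $\R^D$. A procedure interleaves two kinds of moves. It may learn $U$ on a larger subspace of $\mathcal V$. It may also \emph{measure} a vector $y$, chosen from its observations so far, and so learn $U^\top y$. It makes at most $m$ measurements. Let $0<\epsilon\le1$, and let $D$ be large in terms of $\dim\mathcal V$, $m$ and $\epsilon$. Then with probability at least $0.95$, every measurement satisfies
\[
\dist(U^\top y,V)\le\epsilon\|y\|,
\]
where $V$ is the subspace on which $U$ was known at that moment.
\end{Lemma}

\begin{proof}
At a measurement, let $Y$ be the span of $UV$ and the earlier measured vectors. Let $y'$ be the normalized component of $y$ orthogonal to $Y$, or zero if there is none. Composing $U$ with an orthogonal map that fixes $Y$ pointwise changes no earlier observation. So the conditional law of $U$ is invariant under such maps, and
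\[
\EE\|U^\top y'\|^2\le\frac{\dim\mathcal V}{D-\dim\mathcal V-m}.
\]
For large $D$, the sum of $\|U^\top y'\|^2$ over all measurements is thus at most $\epsilon^2/4$ with probability at least $0.95$.

The nonzero vectors $y'$ are orthonormal. Each measured $y$ can be written as $Uv+y''$, with $v\in V$ and $y''$ in their span. Then $\|U^\top y''\|\le\epsilon\|y''\|/2$. The vectors $y$ and $y''$ have the same component orthogonal to the range of $U$, so $\|y\|\ge\|y''\|/2$. Hence $\dist(U^\top y,V)\le\epsilon\|y\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Write $\Rate=\Rate(P)$ and put $k=2\sigma^2/\Rate$. The definition of $\Rate$ gives
\begin{equation}\label{eq:N}
N:=2(J_k+1)\le4L\Delta/\Rate,\qquad k\le4T\sigma^2/(L\Delta).
\end{equation}
If $k\ge1/(4n)$, take the tests $d_v$ of Lemma~\ref{lem:dual} and put $\gamma=1/(2\sqrt n)$. If $k<1/(4n)$, every standard basis vector satisfies~\eqref{eq:unp}, so $J_k=T$ and $N>T$. In that case take all $d_{v,i}=0$ and $\gamma=0$. In both cases the conclusion of Lemma~\ref{lem:dual} holds and $\gamma^2\le k$.

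We first construct an instance with smoothness $C$, initial gap $CN$ and variance $k$. We rescale it at the end.

\paragraph{Step 1: watermarks.}
Let $\mathcal V$ be the orthogonal sum, over nodes with $|v|\le N$, of three spaces: a line spanned by a unit vector $e_v$, a copy of $\R^n$ (which holds the test $d_v$ if $|v|<N$), and a space with orthonormal basis $(e_{v,i,\ell})_{i\in[n],\ell\in[T]}$. For $|v|<N$ put
\[
b_{v,i}=d_{v,i}+\frac{\gamma}{\sqrt T}\sum_{\ell=1}^Te_{v,i,\ell}.
\]
Then $\|\bar b_v\|\le2$ and $\Var(b_v)\le2k$. Let $U:\mathcal V\to\R^D$ be an isometry and put $\mu_v=U\bar b_v$. With $h=1/(240\,n^2T^2\sqrt{1+k})$, define
\begin{align*}
\vartheta_{v,i}(y)&=\theta\Big(\sum_{\ell=1}^T\theta\big(|\ip{y}{Ue_{v,i,\ell}}|/h-\ell\big)\Big),\\
p_{v,B}(y)&=\prod_{i\in B}\sin\frac{\pi\vartheta_{v,i}(y)}2\ \prod_{i\notin B}\cos\frac{\pi\vartheta_{v,i}(y)}2 .
\end{align*}
The vector $p_v(y)$ is nonnegative and has norm one. Its first two derivatives are bounded by $(CnT/h)^2$. By~\eqref{eq:N}, this is at most $2^S$ for some integer $2\le S\le C\Lambda$. Let $K_v,G_v$ be the functions $K,G$ of Lemma~\ref{lem:gadget} for $\mu_v$ and $p_v$.

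\paragraph{Step 2: joining the nodes.}
Each node with $1\le|v|\le N$ gets a scalar variable $u_v$, and we set $u_\emptyset=1$ at the root. Each node with $|v|<N$ gets a variable $w_v=(s_v,X_v)$. Write $o_v=(u_{vB})_B$, $u^j=(u_v)_{|v|=j}$ and $m_j=\sum_{|v|=j}q(u_v)$.

Let $\psi(0)=0$ and $\psi'(m)=2\theta(m/2)-1$. Thus $\psi'=-1$ on $[0,1]$, $\psi'=1$ on $[2,\infty)$, and $\psi\ge-2$. Define
\begin{align*}
\Psi(u)&=\sum_{j=1}^N\psi(m_j)+\sum_{v}q(-u_v),\\
\Gamma_j(u)&=\Big[1-\theta\Big(\sum_{l=0}^j(1-\theta(m_l))\Big)\Big]\,\chi(m_j/2)\,\chi(4m_{j+1}),\\
\Xi(u,w)&=\sum_{j=0}^{N-1}\Gamma_j(u)\sum_{|v|=j}q(u_v)\,K_v(w_v/u_v,\ o_v/u_v),\\
F(u,w)&=\Psi(u)+\alpha\sum_{|v|<N}\big(s_v^2+\beta\|X_v\|^2\big)+\alpha\,\Xi(u,w).
\end{align*}
Terms of $\Xi$ with $u_v\le\eta/2$ are zero.

If $\Gamma_j>0$, then $m_0,\dots,m_j>1/2$ and $m_{j+1}<1/2$. So at most one $\Gamma_j$ is positive at any point. The others vanish there together with their derivatives. The first two derivatives of $\Gamma_j$ are bounded by $C$. To see this, apply~\eqref{eq:self} to each $m_l$, and then to $\sum_l(1-\theta(m_l))$, whose Hessian is block diagonal.

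By the support and derivative bounds of Lemma~\ref{lem:gadget}, the term $q(u_v)K_v(w_v/u_v,o_v/u_v)$ has value, gradient and Hessian bounded by $S^C(u_v)_+^2$, $S^C(u_v)_+$ and $S^C$. Terms at the same level involve disjoint variables. If $\Gamma_j>0$ and $\eta$ is small, then $\sum_{|v|=j}(u_v)_+^2\le5$. Therefore $\Xi$ and its first two derivatives are bounded by $S^C$.

Choose $\alpha=S^{-C'}$, with an absolute constant $C'$ so large that $\alpha\Xi$ and its first two derivatives are bounded by $\zeta/4$. Step 5 imposes one more lower bound on $C'$. Choose $\eta$ so small that $\eta$ times the number of nodes is at most a small constant times $\zeta$. Then
\[
\|\nabla^2F\|\le C,\qquad F(0)-\inf F\le CN,\qquad\|\nabla_uF\|\le C\|u\|+1 .
\]
For $|v|=j$ we have $\partial_{u_v}\Psi=\psi'(m_j)q'(u_v)-q'(-u_v)$. If $m_j\le1$, this is nonpositive and equals $-2|u_v|+O(\eta)$. If $m_j\ge2$, it equals $2u_v+O(\eta)$. At levels with $m_j<2$, the positive part of $u^j$ has squared norm at most $3$. It follows that, for an absolute constant $C_1$,
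\begin{equation}\label{eq:coercive}
\ip{\nabla_uF}{u}\ge\|u\|^2-C_1N .
\end{equation}

\paragraph{Step 3: the gradient is large until the last level is reached.}
We claim that
\begin{equation}\label{eq:large}
m_N<1\quad\Longrightarrow\quad\|\nabla F\|\ge\alpha\zeta/2 .
\end{equation}
Let $j+1$ be the first level with $m_{j+1}<1$. If $m_j\ge2$ or $\|u^{j+1}\|\ge\zeta/2$, the formulas for $\partial_{u_v}\Psi$ give $\|\nabla\Psi\|\ge3\zeta/4$. Hence $\|\nabla F\|\ge\zeta/2$.

Otherwise $\Gamma_j=1$ and $\nabla\Gamma_j=0$. Call a node $v$ at level $j$ \emph{ready} if $u_v\ge\eta$ and $\|o_v\|\le\zeta u_v$. The nodes with $\|o_v\|>\zeta u_v>0$ have $\sum u_v^2\le\|u^{j+1}\|^2/\zeta^2\le1/4$. The nodes with $0<u_v<\eta$ also have $\sum u_v^2\le1/4$. Since $m_j\ge1$, the ready nodes have $\sum u_v^2\ge1/2$.

At a ready node, the gradient of $F-\Psi$ in $(w_v,o_v)$ is $\alpha u_v\nabla G_v(w_v/u_v,o_v/u_v)$. The function $\Psi$ does not involve $w_v$, and its partial derivatives in $o_v$ are nonpositive. In either case of Lemma~\ref{lem:gadget}, the gradient of $F$ in $(w_v,o_v)$ therefore has norm at least $\alpha\zeta u_v$. Summing squares over the ready nodes proves~\eqref{eq:large}.

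\paragraph{Step 4: hiding the variables $u_v$.}
For $z\in\R^D$ and $R\ge1$, let $\sq(z)=\frac{Rz}{\|z\|}\int_0^{\|z\|/R}\chi$. This map is the identity on $\|z\|\le R$ and has norm at most $2R$. Its first two derivatives are bounded by $1$ and $C/R$. Also $\Df\sq(z)z$ is $\sq(z)$ times a factor in $[0,1]$. Define
\[
f(z,w)=F(u(z),w)+\nu\|z\|^2,\qquad u_v(z)=\ip{\sq(z)}{Ue_v},\qquad\nu=\frac{\alpha\zeta}{8\sqrt{2C_1N+4}} .
\]
Then $\|\nabla^2f\|\le C$ and $f(0)-\inf f\le CN$.

By~\eqref{eq:coercive}, $\ip{\nabla_zf}{z}\ge2\nu\|z\|^2-C_1N$. Choose $R$, independent of $D$, so that this is at least $\|z\|$ whenever $\|z\|\ge R$. For $\|z\|<R$, the inner products of $\nabla_zf$ with the orthonormal vectors $Ue_v$ form the vector $\nabla_uF+2\nu u$. If $\|u\|^2\ge2C_1N+4$, this vector has norm at least one by~\eqref{eq:coercive}. Otherwise $2\nu\|u\|\le\alpha\zeta/4$. With~\eqref{eq:large}, we obtain in all cases
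\begin{equation}\label{eq:large2}
m_N<1\quad\Longrightarrow\quad\|\nabla f\|\ge\alpha\zeta/4\ge\Lambda^{-C}.
\end{equation}

\paragraph{Step 5: the oracle.}
The norm $\|\mu_v\|$ does not depend on $U$. Apart from it, $K_v$ involves $\mu_v$ only through the scalars $\ip{X_0}{\mu_v}$ and $\ip{y}{\mu_v}$. The chain rule gives
\begin{equation}\label{eq:split}
\nabla_wK_v=A_0+A_1\mu_v-Z\,\theta(s-S-1)\,\chi\Big(\sum_Bq(|o_B|)\Big)\,(\Df y)^\top\nabla_y\ip{o}{p_v(y)} .
\end{equation}
The vector $A_0$ and the linear map $A_1$ are determined by $w$, $o$, $U^\top X_0$ and $U^\top y$. The map $A_1$ is a linear combination of $(\Df X_0)^\top$ and $(\Df y)^\top$. By Lemma~\ref{lem:zoom}(d), its coefficients are bounded by $C$ and $S^C\kappa$. Hence $\|A_1\|\le S^C$.

Define $g(x,i)$ from $\nabla f(x)$ by replacing $A_1\mu_v$ with $A_1Ub_{v,i}$ in each block $w_v$. This oracle is unbiased. Its noise in block $w_v$ is
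\[
\alpha\,\Gamma_{|v|}\,\frac{q(u_v)}{u_v}\,A_1U(b_{v,i}-\bar b_v).
\]
Only one level contributes, so the variance is at most $10\alpha^2S^{2C}k$. This is at most $k$ when $C'$ is large enough.

\paragraph{Step 6: what the algorithm can learn.}
Fix $\xi$ and the algorithm's random seed, and draw $U$ uniformly. Define times $\tau(v)$ recursively, starting from $\tau(\emptyset)=0$. Write $I_v(t)=\{i_{t'}:\tau(v)<t'\le t\}$. If $B$ passes $d_v$, let $\tau(vB)$ be the least $t$ with $\tau(v)<t\le T$ and $B\subseteq I_v(t)$. If $B$ does not pass, or there is no such $t$, put $\tau(vB)=\infty$. Let
\[
V_t=\operatorname{span}\Big(\{e_v:\tau(v)\le t\}\ \cup\ \{b_{v,i},\ e_{v,i,\ell}:\ |v|<N,\ i\in I_v(t),\ \ell\le t\}\Big).
\]
These subspaces increase with $t$ and do not depend on $U$.

To answer the query at time $t$, first measure $\sq(z)$, in the sense of Lemma~\ref{lem:haar}. This gives $u$. At each node with $u_v>\eta/2$, put $w=w_v/u_v$. Measure $X_0$ and, if $w\in\mathcal T$, also $y(w)$ and $\Df y(w)w$. These measurements determine the value of $f$, all the scalars $\partial_{u_v}F$, and $A_0,A_1$. The only remaining ingredients of the answer are the vectors
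\begin{equation}\label{eq:needed}
Ub_{v,i_t}\ \ (u_v>\eta/2),\qquad\nabla_y\ip{o_v}{p_v(y)}\ \ (u_v>\eta/2,\ Z\ne0),\qquad U\sum_v(\partial_{u_v}F)\,e_v .
\end{equation}
Fix $\epsilon$ with $2R\epsilon<\eta^2/4$ and $3\epsilon\le h/10$. Suppose the measurements at time $t$ satisfy the bound of Lemma~\ref{lem:haar} with $V=V_{t-1}$. We show that all vectors in~\eqref{eq:needed} lie in $UV_t$.

\emph{First vector.} We have $|u_v|<\eta^2/4$ unless $\tau(v)\le t-1$. So $u_v>\eta/2$ implies $i_t\in I_v(t)$, and $b_{v,i_t}\in V_t$.

\emph{Second vector.} Here $Z\ne0$, so $\|y-\mu_v\|\le1/20$ and $\|y\|\le3$. Put $I=I_v(t-1)$ and $y_{i,\ell}=\ip{y}{Ue_{v,i,\ell}}$. The component of $U^\top y$ in the test and watermark spaces of $v$ is within $h/10$ of a vector
\[
\sum_{i\in I}\lambda_ib_{v,i}+\sum_{i\in I,\ \ell<t}\lambda_{i,\ell}\,e_{v,i,\ell}.
\]
For $i\notin I$, all $|y_{i,\ell}|$ are at most $h/10$, so $\vartheta_{v,i}=0$ near $y$. For $i\in I$, every $y_{i,\ell}$ with $\ell\ge t$ is within $h/10$ of $\gamma\lambda_i/\sqrt T$. If $|y_{i,t}|>(t+1)h$, then $\vartheta_{v,i}=1$ near $y$. Otherwise $|y_{i,\ell}|<(\ell+\frac12)h$ for all $\ell>t$, and those terms of $\vartheta_{v,i}$ vanish near $y$. In every case $\nabla\vartheta_{v,i}(y)\in UV_t$, as required.

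In the same situation we also have
\begin{equation}\label{eq:child}
p_{v,B}(y)\ne0\quad\Longrightarrow\quad\tau(vB)\le t .
\end{equation}
Indeed, such a set $B$ is contained in $I$, and $\vartheta_{v,i}(y)<1$ for $i\notin B$. It remains to check that $B$ passes $d_v$. This is trivial if $\gamma=0$, since then $d_v=0$. Otherwise $|\lambda_i|\le\sqrt T(T+2)h/\gamma$ for $i\in I\setminus B$. Since $\sum_i\|d_{v,i}\|\le n\sqrt{1+k}$, the choice of $h$ gives $\sum_{i\in I\setminus B}|\lambda_i|\|d_{v,i}\|\le1/40$. Projecting $U^\top(y-\mu_v)$ onto the test space of $v$, we obtain
\[
\Big\|\sum_{i\in B}\lambda_id_{v,i}-\bar d_v\Big\|\le\frac1{20}+\frac h{10}+\frac1{40}\le\frac1{10}.
\]

\emph{Third vector.} Let $\tau(vB)>t$, so that $|u_{vB}|<\eta^2/4$. The functions $q(\pm u_{vB})$ vanish near this point. So does $q(|u_{vB}/u_v|)$ when $u_v>\eta/2$. The only other dependence of $F$ on $u_{vB}$ is through $\ip{o}{p_v}$ in the term of the parent $v$. Its coefficient contains the factor $q(u_v)Z\,p_{v,B}(y)$, which is zero by~\eqref{eq:child}. Hence $\partial_{u_{vB}}F=0$, and the third vector lies in $UV_t$.

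Now consider a simulator that, at time $t$, makes these measurements and then learns $U$ on $V_t$. It answers with the vectors in~\eqref{eq:needed} projected onto $UV_t$. It can do so because each of them is the image under $U$ of a vector computed from the measurements. At the end it measures $\sq(z)$ at the output point. The number of measurements, $\dim\mathcal V$ and $\epsilon$ do not depend on $D$.

Take $D$ large enough for Lemma~\ref{lem:haar}. With probability at least $0.95$ all its bounds hold. By induction on $t$, the simulated and true runs then coincide. At the output we have $|u_v|<\eta^2/4$ for all $v$ with $\tau(v)=\infty$.

By Lemma~\ref{lem:dual}, with probability more than $1/4$ over $\xi$, every node of length $N$ has $\tau(v)=\infty$. On both events $m_N=0$, so $\|\nabla f(\hat x)\|\ge\Lambda^{-C}$ by~\eqref{eq:large2}. Averaging over $U$ gives a fixed $U$ for which this happens with probability at least $1/5$.

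\paragraph{Step 7: scaling.}
Let $C_2$ be the absolute bound on $\|\nabla^2f\|$. Replace $f$ and $g$ by
\[
x\mapsto\frac{C_2\varrho^2}{L}f\Big(\frac{Lx}{C_2\varrho}\Big),\qquad(x,i)\mapsto\varrho\,g\Big(\frac{Lx}{C_2\varrho},i\Big),\qquad\varrho^2=c\,\Rate ,
\]
and apply Step 6 to the algorithm in the rescaled coordinates. The new instance has smoothness $L$, gap at most $C\varrho^2N/L$, and variance at most $\varrho^2k$. By~\eqref{eq:N}, it satisfies H\ref{ass:smooth}--H\ref{ass:var} when $c$ is small. With probability at least $1/5$, its squared gradient norm at the output is at least $\Lambda^{-C}\Rate$. \qed

\section{Proof of Theorem~\ref{thm:universal}}

Suppose that $P\ge mP'$ as measures, for a law $P'$ and some $m>0$. Any algorithm for $P$ can be run on schedules drawn from $P'$. On every instance, its risk under $P$ is at least $m$ times its risk under $P'$. So Theorem~\ref{thm:lower} gives
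\begin{equation}\label{eq:sub}
m\,\Rate(P')\le\Lambda^C\,\Risk(P).
\end{equation}

We draw the weights in rounds, all before the first query. Let $m_l$ be the probability that round $l$ is reached, and let $P_l$ be the law of $\xi$ given that event. Thus $P_1=P$ and $P\ge m_lP_l$. In round $l$, choose $k$ with $L\Delta/(1+J_k(P_l))+\sigma^2/k\le2\Rate(P_l)$. Using fresh randomness, draw weights given $\xi$ from the coupling that defines $J_k(P_l)$. If they fit, use them. Otherwise go to the next round. After $\lceil\log_3(T+1)\rceil$ failed rounds, use the empty sequence.

By Theorem~\ref{thm:upper} and~\eqref{eq:sub}, round $l$ contributes at most $12m_l\Rate(P_l)\le12\Lambda^C\Risk(P)$ to the risk. Each round fails with conditional probability at most $1/3$. So the case in which all rounds fail contributes at most $2L\Delta/(T+1)\le2\Rate(P)\le2\Lambda^C\Risk(P)$. Summing these $O(\Lambda)$ terms proves the theorem. \qed

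\section{Proofs of Lemma~\ref{lem:cap} and Corollary~\ref{cor:entropy}}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Take the coupling that defines $J=J_k$, and assume $J\ge16$. Apply~\eqref{eq:unp} to the indicator of a set $A$ with $n-|A|\le k|A|$. This indicator has $\Var(d)\le k\bar d^{\,2}$. So the support of $a_j$ meets $A$ with conditional probability at least $1/2$. We combine this with the Azuma--Hoeffding inequality: $J$ adapted variables in $[0,1]$, with conditional means at least $1/2$, sum to at least $J/4$ except with probability $e^{-J/8}<1/6$.

\emph{First bound.} It is trivial for $k<1$. Otherwise take $m\ge\min\{k,n\}/4$ disjoint sets of size $\lceil n/k\rceil$. Consider the fraction of them met by the support of $a_j$. With positive probability, these fractions sum to at least $J/4$ and the weights fit. Hence $T\ge mJ/4$.

\emph{Second bound.} Since $J_k$ is nonincreasing in $k$, assume $k\le1$. For a word $v$ over $[n]$, let $t_\xi(v)$ be the least $t$ such that $v$ is a subsequence of $(i_1,\dots,i_t)$, or $\infty$ if there is none. Put $\Pi(v)=\EE\exp(-16\,t_\xi(v)/(kn))$. For fixed $\xi$, the finite increments $t_\xi(vi)-t_\xi(v)$ are distinct positive integers. Therefore $\sum_i\Pi(vi)\le\frac{kn}{16}\Pi(v)$.

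The set $A_v=\{i:\Pi(vi)\le\Pi(v)/8\}$ thus omits at most $kn/2$ indices, so $n-|A_v|\le k|A_v|$. Start with the empty word. At step $j$, append the least element of $A_v\cap\operatorname{supp}a_j$, if there is one. The final word has length at least $J/4$ with probability at least $5/6$. By Markov's inequality, $P(\xi)\ge e^{-4\Ent}$ with probability at least $3/4$. So with positive probability both events occur and the weights fit. The word $v$ is then a subsequence of $\xi$, and
\[
e^{-4\Ent}e^{-16T/(kn)}\le\Pi(v)\le8^{-J/4}.
\]
This gives $J\le8\Ent+32T/(kn)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
(i) The average over any $b$ distinct indices has squared error at most $(n/b)\Var(d)$, and zero error if $b=n$. So averages over consecutive blocks of $b=\min\{n,\lceil4kn\rceil\}$ indices are $k$-unpredictable, and $\lfloor T/b\rfloor$ of them always fit. Apply Theorem~\ref{thm:upper} with $k\to\infty$ or with $k=\sigma\sqrt{T/(nL\Delta)}$.

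(ii) The second bound of Lemma~\ref{lem:cap} gives
\[
\Rate(P)\ge c\min\{L\Delta/(1+\Ent),\ nL\Delta/T,\ \sigma\sqrt{nL\Delta/T}\}.
\]
Combine this with $\Rate(P)\ge L\Delta/(T+1)$ and Theorem~\ref{thm:lower}.

(iii) Put $J=\lceil12L\Delta/\varepsilon^2\rceil$, $k=12\sigma^2/\varepsilon^2$ and $b=\lceil4k\rceil$. For each of $J$ blocks, draw $\lceil\log_2(b+1)\rceil$ fresh uniform elements of $\mathbb Z/n\mathbb Z$, and list the sums of $b$ distinct nonempty subsets of them. These sums are uniform and pairwise independent. So the block averages are $k$-unpredictable and always fit. This order has length $Jb$ and entropy at most $J\lceil\log_2(b+1)\rceil\log n$. Theorem~\ref{thm:upper} bounds its risk by $\varepsilon^2$.
\end{proof}

\end{document}
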